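\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Exact Pareto Front of Efficiency Constrained Utility-Privacy Optimization in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentially private federated learning (DPFL) must balance utility against privacy within a limited number of rounds. Gu et al.\ optimized an upper bound on the utility loss of one algorithm, DP-FedSGD. They obtained the law $k\sigma^2T=qK$ relating the noise level $\sigma$, the number of rounds $T$, the sample ratio $q$ and the number of clients $K$, with an unspecified constant $k$. We solve the problem for the true worst-case squared gradient norm, over all server algorithms that receive noisy gradient aggregates and over all adaptive schedules. For high-dimensional objectives with curvature at most $L$ and initial gap $\Delta$, the optimal loss $u$ satisfies $u+\sum_{t=1}^T u^2/(u+v_t)=2L\Delta$, where $v_t$ is the noise variance of round $t$. This holds for every finite $T$ and loses no constant factor. It gives the Pareto front in closed form. DP-FedSGD attains the front when $k\sigma^2(T+1/(\eta L))=(1-\eta L)qK$, where $\eta$ is the learning rate and $k=Ld/(2\Delta)$ in dimension $d$. For DP-FedSGD with local steps and Lipschitz gradients, the same $k$ governs the worst-case loss to leading order.
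\end{abstract}

\section{Introduction}

Data protection law often prevents institutions from pooling their records. Federated learning \cite{mcmahan} trains a common model by exchanging updates instead. Updates can themselves reveal data, so differentially private federated learning (DPFL) perturbs them with Gaussian noise \cite{abadi,zhang}. The designer must then choose the noise level ($\sigma$), the number of communication rounds ($T$) and the fraction of the $K$ clients sampled in each round ($q$).

Gu et al.\ \cite{gu} cast this choice as the joint minimization of utility loss and privacy leakage under a limit on training time. They replace the utility loss of DP-FedSGD by a convergence bound of the form $1/T+k\sigma^2/(qK)$. Their main theorem describes the resulting Pareto optimal solutions by
\begin{equation}\label{eq:old}
k\sigma^2T=qK .
\end{equation}

This leaves three questions. A minimizer of an upper bound need not minimize the loss. The constant $k$ is unspecified and has to be fitted. Finally, momentum, adaptive learning rates or time-varying noise might give a better front. Bounds that match only up to constants cannot settle these questions, because changing a constant moves the Pareto set.

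In this work, we compute the optimal worst-case loss exactly in the high-dimensional limit. Our contributions are as follows.
\begin{itemize}
\item We prove a lower bound for every randomized server algorithm and every adaptive schedule (Thm.~\ref{thm:converse}). It matches an upper bound for each finite $T$, and a dimension polynomial in $T$ suffices for any prescribed accuracy.
\item We obtain the Pareto front in closed form (Thm.~\ref{thm:front}). DP-FedSGD attains it on the surface
\begin{equation}\label{eq:law}
k\sigma^2\Big(T+\frac1{\eta L}\Big)=(1-\eta L)\,qK,\qquad k=\frac{Ld}{2\Delta}.
\end{equation}
Eq.~\eqref{eq:old} is the limiting case $\eta L\to0$, $\eta LT\to\infty$. Uneven noise schedules are strictly dominated.
\item The results above concern one local gradient per round and assume only an upper bound on curvature. With $E$ local steps and Lipschitz gradients, as in \cite{gu}, we determine the worst-case loss of DP-FedSGD to leading order. The constant is again $k=Ld/(2\Delta)$ (Thm.~\ref{thm:local}).
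\end{itemize}

\begin{table}[htbp]
\caption{Table of Notation}
\centering
\begin{tabular}{ll}
\hline
Notation & Meaning\\
\hline
$K$, $d$ & number of clients, model dimension\\
$\sigma$, $q$, $\eta$ & noise level, sample ratio, learning rate\\
$T$, $\bar T$, $E$ & rounds, largest allowed number of rounds, local steps\\
$L$, $\Delta$, $G$ & bounds on curvature, initial gap and gradient norm\\
$v_t$ & total variance of the privacy noise in the gradient aggregate of round $t$\\
$\epsilon_u$, $\epsilon_p$, $\epsilon_e$ & utility loss, privacy leakage, training time\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Federated Learning and Stochastic Optimization}

FedSGD averages client gradients, and FedAvg adds local steps \cite{mcmahan}. Zhang et al.\ \cite{zhang} proved the private convergence bound used in \cite{gu}. Bounds of this type go back to the analysis of SGD by Ghadimi and Lan \cite{ghadimi}, which also supplies our upper bounds.

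For objectives with Lipschitz gradients, Arjevani et al.\ \cite{arjevani} showed that the rate of SGD is optimal up to constants. Their oracle uses tailored, location-dependent noise, so it does not model the Gaussian mechanism. Drori and Shamir \cite{drorishamir} came within a factor $2\sqrt2$ of the upper bound as $T\to\infty$, for SGD-type methods with tailored noise. They also gave rate lower bounds for SGD on quadratics with Gaussian noise.

Exact results exist for smooth convex problems. Drori \cite{drori} found the minimax error without noise, and Grimmer and Shen \cite{grimmer} found the worst case of SGD. Our lower bound is exact, nonconvex, and valid for all algorithms under Gaussian noise. It is proved over a larger function class than those of \cite{arjevani,drorishamir}, so it does not imply their results.

\subsection{Differential Privacy}

The leakage formula of \cite{gu} comes from the moments accountant \cite{abadi}. With full participation, Gaussian differential privacy gives exact accounting \cite{dong}. The effect of the sample ratio under tight accounting is studied in \cite{raisa,kalinin}. Time-varying noise \cite{hong,biccari} and correlated noise \cite{kairouz} have both been proposed as ways to improve the trade-off.

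The closest private lower bound is that of Menart and Nikolov \cite{menart}. They determine the order of the gradient complexity of nonsmooth convex optimization with private oracles in high dimension. When each client loss has a Lipschitz gradient, privatizing gradient differences improves on the rate of DP-SGD \cite{murata}. Such messages are outside the model of \cite{gu} and of this paper.

\subsection{Multi-objective Optimization}

\begin{definition}
A feasible decision \emph{dominates} another if it is no worse in every objective and strictly better in one. It is \emph{Pareto optimal} if no feasible decision dominates it. The objective vectors of the Pareto optimal decisions form the \emph{Pareto front}.
\end{definition}

Kang et al.\ \cite{kang} search numerically for privacy-utility-efficiency fronts in federated learning. Gu et al.\ \cite{gu} introduced the constrained bi-objective formulation that we study.

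\section{MOO in DPFL}

This section states the multi-objective optimization (MOO) problem, with the whole protocol as the decision variable.

\subsection{Setting and Threat Model}

Client $j$ holds a differentiable loss $F_j:\R^d\to\R$, and $F=\frac1K\sum_jF_j$. Let $\mathcal F$ be the class of instances with $\|\nabla F_j\|\le G$ everywhere, $F(0)-\inf F\le\Delta$, and
\begin{equation}\label{eq:descent}
F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac L2\|x'-x\|^2\quad\text{for all }x,x'.
\end{equation}
Let $\mathcal F_{\rm Lip}\subset\mathcal F$ be the subclass in which every $\nabla F_j$ is $L$-Lipschitz, as assumed in \cite{gu}.

A semi-honest server observes the aggregate of each round. Round $t=1,\dots,T$ of a \emph{protocol} has three steps.
\begin{enumerate}
\item The server chooses a model $w_t$ and parameters $\eta_t>0$, $\sigma_t>0$ and $q_t\in\{1/K,\dots,1\}$. These are arbitrary measurable functions of its random seed and the earlier aggregates.
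\item A uniformly random set $P_t$ of $q_tK$ clients is drawn. Each of them sends $-\eta_t\nabla F_j(w_t)$ plus independent $\mathcal N(0,\sigma_t^2I)$ noise. The clipping threshold is $\eta_tG$, so clipping is inactive, as in the analysis of \cite{gu}.
\item The server receives the average. After division by $-\eta_t$, it equals
\begin{equation}\label{eq:oracle}
y_t=\frac1{|P_t|}\sum_{j\in P_t}\nabla F_j(w_t)+\xi_t,\qquad
\xi_t\sim\mathcal N\Big(0,\frac{v_t}dI\Big),\qquad v_t=\frac{d\sigma_t^2}{\eta_t^2q_tK}.
\end{equation}
\end{enumerate}
The output $\hat w$ is any measurable function of the seed and the aggregates. To allow early stopping, the server may skip a round. A skipped round has $v_t=\infty$ and returns an independent standard Gaussian vector.

DP-FedSGD is the protocol with constant $(\eta,\sigma,q)$, $w_1=0$ and $w_{t+1}=w_t-\eta y_t$.

\subsection{Privacy Leakage, Utility Loss, and Training Efficiency}

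\noindent\textbf{Privacy Leakage.} We use the objective of \cite{gu}, with its square summed over rounds:
\begin{equation}\label{eq:privacy}
\epsilon_p^2=C^2\log(1/\delta)\sum_{t=1}^T\frac{(\eta_tG)^2q_t}{K\sigma_t^2}=B\sum_{t=1}^T\frac1{v_t},\qquad B=\frac{C^2G^2d\log(1/\delta)}{K^2}.
\end{equation}
Here $C$ is the constant of the accountant and $\delta$ is the failure parameter. For an adaptive schedule we take the supremum over all seeds and transcripts. For a fixed schedule with $q_t=1$, $\epsilon_p$ is proportional to the Gaussian differential privacy parameter of the composed mechanism \cite{dong}. For $q_t<1$ we adopt \eqref{eq:privacy} as the objective and make no new accounting claim.

\noindent\textbf{Utility Loss.} We set $\epsilon_u=\sup_{\mathcal F}\Ex\|\nabla F(\hat w)\|^2$. If $\hat w$ is a uniformly random iterate, the expectation is the quantity whose upper bound is optimized in \cite{gu}.

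\noindent\textbf{Training Efficiency.} Every round takes the same time. A bound on $\epsilon_e$ is therefore a constraint $T\le\bar T$, where $\bar T\ge1$ is an integer.

\subsection{Constrained Bi-Objective Optimization}

\begin{definition}
The efficiency constrained utility-privacy problem over protocols $\mathcal A$ is
\begin{equation}\label{eq:moo}
\min_{\mathcal A}\ \big(\epsilon_u(\mathcal A),\epsilon_p(\mathcal A)\big)\quad\text{subject to}\quad T\le\bar T .
\end{equation}
\end{definition}

\section{Theoretical Analysis}

Sect.~\ref{sec:reform} reduces the optimal utility loss of a schedule to a scalar equation. Sect.~\ref{sec:pareto} uses this equation to solve \eqref{eq:moo}, and then treats local steps.

\subsection{Exact Reformulation}\label{sec:reform}

For a schedule $v=(v_1,\dots,v_T)$ define
\[
\Phi_v(u)=u+\sum_{t=1}^T\frac{u^2}{u+v_t}.
\]
This function increases continuously from $0$ to $\infty$, so $\Phi_v(u)=2L\Delta$ has a unique positive root. The argument of \cite{ghadimi}, with optimized steps, shows that the root is achievable.

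\begin{lem}\label{lem:upper}
Fix a schedule, let $\Phi_v(u)=2L\Delta$, and put $h_t=u/(u+v_t)$. Run $w_1=0$, $w_{t+1}=w_t-h_ty_t/L$. Output $w_t$ with probability proportional to $\pi_t$, where $\pi_t=h_t(2-h_t)$ for $t\le T$ and $\pi_{T+1}=1$. Then
\[
\epsilon_u\le u+\max_th_t\zeta_t,
\]
where $\zeta_t=0$ if $q_t=1$ and $\zeta_t=G^2/(q_tK)$ otherwise.
\end{lem}

\begin{IEEEproof}
Discard any skipped rounds, and let $g_t=\Ex\|\nabla F(w_t)\|^2$. Given the past, $y_t$ has mean $\nabla F(w_t)$ and total variance at most $v_t+\zeta_t$. Hence \eqref{eq:descent} gives
\[
2L\,\Ex[F(w_t)-F(w_{t+1})]\ge\pi_tg_t-h_t^2(v_t+\zeta_t).
\]
Taking $x'=x-\nabla F(x)/L$ in \eqref{eq:descent} gives $2L\,\Ex[F(w_{T+1})-\inf F]\ge g_{T+1}$. Summing these inequalities,
\[
\sum_{t\le T+1}\pi_tg_t\le2L\Delta+\sum_{t\le T}h_t^2(v_t+\zeta_t).
\]
Since $\pi_tu-h_t^2v_t=u^2/(u+v_t)$, we have $2L\Delta+\sum_{t\le T}h_t^2v_t=u\sum_{t\le T+1}\pi_t$. Divide by $\sum_t\pi_t$ and use $h_t\le\pi_t$.
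\end{IEEEproof}

For the converse we hide a Gaussian random walk, indexed by a tree, inside the objective. The term $u^2/(u+v_t)$ is familiar from Kalman filtering: it is the amount by which an observation with noise $v_t$ reduces a posterior variance $u$. The next lemma shows that revisiting shallow nodes or switching branches cannot speed up the descent through the tree.

In a finite rooted tree, write $|\nu|$ for the depth of a node $\nu$. Given $\gamma>0$, let $\ell_\nu$ be the vector indexed by non-root nodes that equals $\sqrt\gamma$ on the path to $\nu$ (including $\nu$) and $0$ elsewhere.

\begin{lem}\label{lem:variance}
Let $t\ge0$, $v_1,\dots,v_t\in(0,\infty]$, $a_i=1/(1+v_i)$ and $S_i=1+a_1+\dots+a_i$. Let $\nu_i$ be nodes with $\gamma|\nu_i|\le S_{i-1}$, let $\mu_i\in[0,1]$, and put
\[
\Omega=I+\sum_{i=1}^t\frac{\mu_i^2}{v_i}\ell_{\nu_i}\ell_{\nu_i}^\top .
\]
Then $\ell_\nu^\top\Omega^{-1}\ell_\nu\ge1$ for every node with $\gamma|\nu|\ge S_t$.
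\end{lem}

\begin{IEEEproof}
Set $p_t=1$ and $p_{i-1}=(1-a_i)p_i$. Let $\phi$ be the piecewise linear function with $\phi(0)=0$, $\phi(S_i)=p_i$ for $0\le i\le t$, and $\phi=1$ beyond $S_t$. It is nondecreasing, with slope $p_0$ on $[0,1]$ and slope $p_i$ on $(S_{i-1},S_i)$.

Let the vector $\alpha$ equal $(\phi(n\gamma)-\phi((n-1)\gamma))/\sqrt\gamma$ at the depth-$n$ node of the path to $\nu$, and $0$ off this path. Then $\ell_\nu^\top\alpha=1$. By Cauchy--Schwarz,
\[
\|\alpha\|^2\le\int_0^\infty(\phi')^2=p_0^2+\sum_ia_ip_i^2 .
\]
If $n$ is the depth of the deepest common ancestor of $\nu$ and $\nu_i$, then $\ell_{\nu_i}^\top\alpha=\phi(n\gamma)\in[0,p_{i-1}]$. Also $p_{i-1}^2/v_i=a_i(1-a_i)p_i^2$. Therefore
\[
\alpha^\top\Omega\alpha\le p_0^2+\sum_ia_i(2-a_i)p_i^2=p_0^2+\sum_i(p_i^2-p_{i-1}^2)=1 .
\]
The claim follows from $1=(\ell_\nu^\top\alpha)^2\le(\ell_\nu^\top\Omega^{-1}\ell_\nu)(\alpha^\top\Omega\alpha)$.
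\end{IEEEproof}

\begin{theorem}[Lower bound for all protocols]\label{thm:converse}
Let $G^2\ge20L\Delta$, $T\ge1$, $\gamma\in(0,1/16]$ and
\[
d\ge d_0(T,\gamma):=648\,\gamma^{-7}T^4\ln(T+1).
\]
Let $u>0$, and suppose that a $T$-round protocol satisfies $\Phi_v(u)\le2L\Delta$ for every seed and transcript. Then
\[
\epsilon_u\ge(1-16\gamma)\,u .
\]
This holds even if all clients have the same infinitely differentiable loss.
\end{theorem}

Revealing hidden directions one at a time is a classical device \cite{nemirovski,carmon}. The observation that the identity of the active piece carries little information also appears in \cite{menart}. The exact constant comes from Lemma~\ref{lem:variance} and the nearly tied quadratics constructed below.

We use three standard facts. For $\kappa\in(0,1)$, each of the events $\chi_d^2/d\ge1+\kappa$ and $\chi_d^2/d\le1-\kappa$ has probability at most $e^{-\kappa^2d/8}$. A $\mathcal N(0,1/d)$ variable exceeds $\kappa$ in absolute value with probability at most $2e^{-\kappa^2d/2}$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure \cite{anderson}.

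\begin{IEEEproof}
Replacing $F$ by $\frac LuF(\frac{\sqrt u}L\,\cdot)$ changes $(L,u,\Delta,G^2,v_t)$ to $(1,1,L\Delta/u,G^2/u,v_t/u)$. We may therefore assume $L=u=1$. With $S_t$ as in Lemma~\ref{lem:variance}, the hypothesis reads $S_T\le2\Delta$. Since $S_T\le T+1$, and lowering $\Delta$ shrinks $\mathcal F$, we may also assume $1\le2\Delta\le T+1$. All clients will hold the same loss. In this proof $w_{T+1}$ denotes the output $\hat w$.

\smallskip\noindent\textbf{Step 1: Construction.} Put
\[
m=\lfloor2\Delta/\gamma\rfloor+1,\qquad\rho=\gamma/m,\qquad\kappa=\gamma\rho,\qquad\theta=1-6\gamma .
\]
For $0\le n\le m$ let $\lambda_n=1-3\gamma+n\rho$, so that $\lambda_n\le1-2\gamma$. Let $b_0=0$ and $b_n=b_{n-1}+\frac12(\lambda_n\gamma+\rho\theta)$.

Take the complete $(T+1)$-ary tree of depth $m$, with root $o$, and write $\bar\nu$ for the parent of $\nu$. For $\nu\ne o$ draw independent vectors $e_\nu\sim\mathcal N(0,I/d)$. Set $z_o=0$ and $z_\nu=z_{\bar\nu}+\sqrt\gamma e_\nu$. Independently draw $\omega$ uniformly from $(0,1/2)$. Define
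\[
f_\nu(x)=\frac{\lambda_{|\nu|}}2\|x-z_\nu\|^2-b_{|\nu|},\qquad
f_*(x)=\omega+\begin{cases}\|x\|^2/2,&\|x\|\le1,\\ \|x\|-1/2,&\|x\|>1.\end{cases}
\]
A \emph{label} is a node or the symbol $*$. There are $N\le(T+1)^{m+1}$ labels. Let $F$ be the minimum of the $N$ pieces, and call a label \emph{active} at $x$ if it attains the minimum. We set $|*|=0$ and $\ell_*=0$.

Let $\mathcal C$ be the event that, for all $\nu\ne o$,
\[
\big|\|e_\nu\|^2-1\big|\le\kappa\qquad\text{and}\qquad\|z_\nu\|^2\le(1+\kappa)\gamma|\nu| .
\]
It fails with probability at most $3Ne^{-\kappa^2d/8}$.

\smallskip\noindent\textbf{Step 2: Curvature, range and gradients.} Every piece minus $\frac12\|x\|^2$ is concave, and hence so is $F-\frac12\|x\|^2$. Since $2\Delta\ge1$,
\[
2b_m\le(1-2\gamma)(2\Delta+\gamma)+\gamma\le2\Delta-2\gamma^2 .
\]
Together with $F\le f_o$, this gives
\begin{equation}\label{eq:range}
-\Delta+\gamma^2\le F(x)\le\tfrac12\|x\|^2 .
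\end{equation}
On the closed unit ball $f_o<f_*$. Thus $\|\nabla f_*\|=1$ wherever $*$ is active.

Put $D=\sqrt{2\Delta}\ge1$. On $\mathcal C$, every center satisfies $\|z_\nu\|\le1.1D$. Suppose a node $\nu$ is active at $x$, and write $r=\|x-z_\nu\|$ and $\lambda=\lambda_{|\nu|}$. Then
\[
\tfrac\lambda2r^2-\Delta\le f_*(x)\le\max\{1,\|x\|\}\le r+1.1D .
\]
Multiplying by $2\lambda$ and using $\lambda\le1$ yields $(\lambda r-1)^2\le(D+1.1)^2$. So $\|\nabla f_\nu(x)\|=\lambda r\le3.1D\le G$. Hence $F$ is $G$-Lipschitz on $\mathcal C$.

\smallskip\noindent\textbf{Step 3: Forced runs.} In the \emph{real run}, round $i$ returns the gradient of an active piece at $w_i$ plus the Gaussian noise. Ties are broken by a fixed order.

For $0\le t\le T$ and a deterministic label sequence $(\nu_1,\dots,\nu_t)$, the \emph{forced run} returns $\nabla f_{\nu_i}(w_i)$ plus noise in each round $i\le t$, whether or not $\nu_i$ is active. It ends with the point $w=w_{t+1}$. All runs share the seed and the standard Gaussian vectors that generate the noise. Every initial segment of the real run is therefore one of the at most $2N^T$ forced runs.

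Fix a forced run, and condition on the seed and on $y_1,\dots,y_t$. This determines $w$ and all $w_i,v_i$ with $i\le t$. A round that is not skipped and has a node label contributes the likelihood factor
\[
\exp\Big(-\frac d{2v_i}\big\|y_i-\lambda_{|\nu_i|}(w_i-z_{\nu_i})\big\|^2\Big).
\]
The other rounds contribute constants. By Bayes' rule, the $d$ coordinates of the array $(e_\nu)_\nu$ are independent Gaussian vectors, each with covariance $\Omega^{-1}/d$. Here $\Omega$ is given by the formula in Lemma~\ref{lem:variance} with $\mu_i=\lambda_{|\nu_i|}$. The variable $\omega$ remains uniform and independent.

Call $\nu\ne o$ \emph{fresh} if it lies on none of the paths to $\nu_1,\dots,\nu_t$. We need two properties.
\begin{itemize}
\item[(A)] For every fresh $\nu$, $|\langle w-z_{\bar\nu},e_\nu\rangle|\le\kappa\|w-z_{\bar\nu}\|$.
\item[(B)] If $\gamma|\nu_i|\le S_{i-1}$ for all $i\le t$, then $\|w-z_\nu\|^2\ge1-\kappa$ for every node with $\gamma|\nu|\ge S_t$.
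\end{itemize}
For a fresh node, $e_\nu$ keeps its prior law and is independent of $z_{\bar\nu}$. So (A) fails at a given node with probability at most $2e^{-\kappa^2d/2}$. In (B), Lemma~\ref{lem:variance} shows that $z_\nu$ is an isotropic Gaussian with variance at least $1/d$ per coordinate. So (B) fails at a given node with probability at most $e^{-\kappa^2d/8}$.

By a union bound, $\mathcal C$ holds and all forced runs satisfy (A) and (B), except with probability at most
\begin{equation}\label{eq:union}
9N^{T+1}e^{-\kappa^2d/8}\le\gamma .
\end{equation}
To check the last inequality, put $Q=T^2\gamma^{-1}\ln(T+1)$. We have $m\le3T/\gamma$ and $\kappa\ge\gamma^3/(3T)$. Hence $\ln N^{T+1}\le8Q$, $\ln(9/\gamma)\le Q$ and $\kappa^2d/8\ge9Q$.

The same conditional law shows that ties at $w$ have probability zero. For distinct nodes, $f_\nu(w)-f_{\nu'}(w)$ is a nonconstant polynomial in a nondegenerate Gaussian vector. A tie with $f_*$ requires one particular value of $\omega$. Thus, almost surely, the real run has a unique active label at each of $w_1,\dots,w_{T+1}$.

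\smallskip\noindent\textbf{Step 4: The output has a large gradient.} Work outside the exceptional event in \eqref{eq:union}. Let $\nu$ be fresh in a forced run that ends at $w$, and put $r=\|w-z_{\bar\nu}\|$. By (A) and $\mathcal C$,
\[
\|w-z_\nu\|^2=r^2+\gamma+R,\qquad|R|\le\kappa(2\sqrt\gamma\,r+\gamma)\le\kappa(r^2+1).
\]
The definitions of $\lambda_n$ and $b_n$ give
\[
2\big(f_\nu(w)-f_{\bar\nu}(w)\big)=\rho(r^2-\theta)+\lambda_{|\nu|}R .
\]
Since $\kappa/\rho=\gamma$, we obtain
\begin{align}
f_\nu(w)\le f_{\bar\nu}(w)&\ \Longrightarrow\ r^2\le\frac{\theta+\gamma}{1-\gamma}\le1-4\gamma\ \Longrightarrow\ \|w-z_\nu\|^2\le1-3\gamma+2\kappa<1-\kappa,\label{eq:child}\\
f_\nu(w)\ge f_{\bar\nu}(w)&\ \Longrightarrow\ r^2\ge\frac{\theta-\gamma}{1+\gamma}\ge1-8\gamma.\label{eq:parent}
\end{align}

Now let $\nu_t$ be the active label at $w_t$ in the real run. We claim that $\gamma|\nu_t|<S_{t-1}$ for all $t\le T+1$. Otherwise, consider the first violation. Then $\nu_t$ is a non-root node deeper than all earlier labels, so it is fresh for $(\nu_1,\dots,\nu_{t-1})$. Because it is active, \eqref{eq:child} gives $\|w_t-z_{\nu_t}\|^2<1-\kappa$. This contradicts (B) and proves the claim.

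If $\nu_{T+1}=*$, the gradient at $\hat w$ has norm $1$. Otherwise $\gamma|\nu_{T+1}|<S_T\le2\Delta<\gamma m$, so $\nu_{T+1}$ is not a leaf. The $T$ earlier paths meet at most $T$ of its $T+1$ children, so some child is fresh. Applying \eqref{eq:parent} to this child, we find in both cases that
\begin{equation}\label{eq:large}
\|\nabla F(\hat w)\|^2\ge(1-3\gamma)^2(1-8\gamma)\ge1-14\gamma .
\end{equation}

\smallskip\noindent\textbf{Step 5: Smoothing.} Let $F^\beta(x)=\Ex_ZF(x+\beta Z)$, where $Z\sim\mathcal N(0,I)$, $\beta>0$ and $\beta^2d\le2\gamma^2$. On $\mathcal C$, the function $F^\beta$ is infinitely differentiable and $G$-Lipschitz. Moreover $F^\beta-\frac12\|x\|^2$ is concave, which gives \eqref{eq:descent}. By \eqref{eq:range}, $F^\beta(0)-\inf F^\beta\le\Delta$. So $F^\beta$ defines an instance of $\mathcal F$ on $\mathcal C$.

Fix the hidden variables and the seed. Let $p(y)$ and $p_\beta(y)$ be the densities of the transcript in the real run and in the run on $F^\beta$. Each is a product of Gaussian densities, and the points $w_t$ and variances $v_t$ are the same functions of $y$ in both.

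Since $p>0$, Step 3 shows that the active label at every $w_t$ is unique, for almost all hidden variables and seeds and Lebesgue almost every $y$. Near such points $F$ is continuously differentiable. On $\mathcal C$ it follows that $\nabla F^\beta(w_t)\to\nabla F(w_t)$ and $p_\beta(y)\to p(y)$ as $\beta\to0$. By Fatou's lemma, \eqref{eq:union} and \eqref{eq:large},
\[
\epsilon_u\ge\liminf_{\beta\to0}\Ex\Big[\mathbf 1_{\mathcal C}\int p_\beta(y)\|\nabla F^\beta(\hat w)\|^2dy\Big]
\ge\Ex\Big[\mathbf 1_{\mathcal C}\int p(y)\|\nabla F(\hat w)\|^2dy\Big]\ge(1-\gamma)(1-14\gamma).
\]
The right side is at least $1-16\gamma$.
\end{IEEEproof}

\subsection{Pareto Optimal Solutions}\label{sec:pareto}

For $2L\Delta/(\bar T+1)<u<2L\Delta$ define
\begin{equation}\label{eq:front}
\tau(u)=\frac{\bar T\,(2L\Delta-u)}{u\,\big((\bar T+1)u-2L\Delta\big)} .
\end{equation}
This is a decreasing bijection onto $(0,\infty)$, so it covers every positive level of leakage.

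\begin{theorem}[Exact Pareto front]\label{thm:front}
Let $G^2\ge20L\Delta$. As $d\to\infty$, the Pareto front of \eqref{eq:moo} is the curve $\epsilon_p^2/B=\tau(\epsilon_u)$. More precisely, the following hold for each $u$ in the above range.
\begin{enumerate}
\item[(i)] Define $\eta\in(0,1/L)$ by $u=2L\Delta/(1+\eta L\bar T)$. Let $T=\bar T$, and let $\sigma,q$ satisfy \eqref{eq:law}. In every dimension, DP-FedSGD with the output rule of Lemma~\ref{lem:upper} has $\epsilon_p^2=B\tau(u)$. It has $\epsilon_u\le u$ if $q=1$, and $\epsilon_u\le u+\eta LG^2/(qK)$ otherwise.
\item[(ii)] If $\gamma\in(0,1/16]$ and $d\ge d_0(\bar T,\gamma)$, every feasible protocol with $\epsilon_p^2\le B\tau(u)$ has $\epsilon_u\ge(1-16\gamma)u$.
\item[(iii)] Fix finite $v_1,\dots,v_T$ with $T\le\bar T$ and $\sum_t1/v_t=\tau(u)$. Suppose that $T<\bar T$ or that the $v_t$ are not all equal. For all sufficiently large $d$, every protocol with this schedule is dominated by the protocol in (i) with $q=1$.
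\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Put $h=\eta L$. By \eqref{eq:oracle} and \eqref{eq:law}, every round has variance
\[
v^\star=\frac{d\sigma^2}{\eta^2qK}=\frac{2L\Delta(1-h)}{h(1+h\bar T)}=\frac{u(1-h)}h .
\]
Thus $u/(u+v^\star)=h$ and $\Phi_v(u)=u(1+h\bar T)=2L\Delta$. The protocol of Lemma~\ref{lem:upper} is therefore DP-FedSGD with learning rate $\eta$, and the utility bounds follow. Substituting $h=(2L\Delta-u)/(\bar Tu)$ gives $\bar T/v^\star=\tau(u)$.

(ii) Pad the protocol to $\bar T$ rounds with skipped rounds. The map $x\mapsto u^2x/(1+ux)$ is increasing and strictly concave on $[0,\infty)$. On every run, $\sum_t1/v_t\le\bar T/v^\star$. Jensen's inequality, applied to the numbers $1/v_t$, gives
\begin{equation}\label{eq:jensen}
\Phi_v(u)\le u+\frac{\bar Tu^2}{u+v^\star}=2L\Delta .
\end{equation}
Now apply Thm.~\ref{thm:converse}.

(iii) The padded schedule is not constant, so \eqref{eq:jensen} is strict. The root $u'$ of $\Phi_v(u')=2L\Delta$ therefore exceeds $u$. Choose $\gamma$ with $(1-16\gamma)u'>u$ and apply Thm.~\ref{thm:converse} to $u'$.
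\end{IEEEproof}

\begin{remark}[Sample ratio]
If $d\to\infty$ with $\epsilon_p$ and $u$ fixed, then $K$ is proportional to $\sqrt d$. The term $\eta LG^2/(qK)$ then vanishes whenever $q$ is bounded away from zero. In this limit only the ratio $\sigma^2/q$ matters, as Gu et al.\ observed for their upper bound.
\end{remark}

\begin{remark}[Prescribed learning rate]
In \cite{gu}, $\eta$ is fixed and $T$ varies. For $\eta<1/L$, Thm.~\ref{thm:front} shows that each point of \eqref{eq:law} is asymptotically optimal among protocols with at most $T$ rounds, up to the sampling term. Additional rounds help little. With $\tau=\epsilon_p^2/B$, such a point satisfies $u+(1-\eta L)\tau u^2=2L\Delta$. Any schedule with the same leakage has $\Phi_v(u')\le u'+\tau u'^2\le2L\Delta$ for $u'=\sqrt{1-\eta L}\,u$. By Thm.~\ref{thm:converse}, its limiting loss is at least $\sqrt{1-\eta L}\,u$.
\end{remark}

\begin{remark}[Correlated noise]
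Part (ii) also covers Gaussian noise that is correlated across rounds, with full participation. Let $(\xi_1,\dots,\xi_T)$ have covariance $\Sigma\otimes I/d$ for a fixed $\Sigma\succ0$. The usual sensitivity calibration replaces $\sum_t1/v_t$ in \eqref{eq:privacy} by
\[
\tau=\max_{\|x_1\|,\dots,\|x_T\|\le1}\ \sum_{s,t}(\Sigma^{-1})_{st}\langle x_s,x_t\rangle .
\]
For $d\ge T$ this is a strictly feasible semidefinite program in the Gram matrix. Duality gives a diagonal matrix $\Lambda\succeq\Sigma^{-1}$ with trace $\tau$, and then $\Sigma-\Lambda^{-1}\succeq0$. A server that receives independent noise with $v_t=1/\Lambda_{tt}$ can add the remaining correlated noise itself. It thereby simulates the correlated mechanism at the same leakage.
\end{remark}

We now return to Lipschitz gradients and local steps. Each sampled client takes $E$ gradient steps of size $\eta$ from $w_t$ and sends its displacement plus $\mathcal N(0,\sigma^2I)$ noise. The server adds the average to $w_t$. The clipping threshold is $\eta EG$. Define
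\[
U=\sup_{\mathcal F_{\rm Lip}}\frac1T\sum_{t=1}^T\Ex\|\nabla F(w_t)\|^2,\qquad
W=\frac\Delta{\eta E}\Big(\frac1T+k\frac{\sigma^2}{qK}\Big),\qquad k=\frac{Ld}{2\Delta}.
\]

\begin{theorem}[Local steps]\label{thm:local}
Let $h=\eta EL\le1/2$. Then $U\le W+hG^2$. If also $2W<G^2$, and $d\to\infty$ with $s=d\sigma^2/(qK)$ and $\eta,E,T,L,\Delta,G$ fixed, then
\[
\liminf U\ge\Big(1-\frac1{2hT}\Big)W .
\]
\end{theorem}

\begin{IEEEproof}
Note that $W=\Delta/(\eta ET)+Ls/(2\eta E)$.

\smallskip\noindent\textbf{Upper bound.} Let $\hat g$ be the average of all local gradients used in round $t$. Then $\|\hat g\|\le G$. After $i$ local steps a client has moved at most $i\eta G$, so the conditional mean of $\hat g$ is within $hG/2$ of $\nabla F(w_t)$. By \eqref{eq:descent},
\[
\Ex F(w_{t+1})\le\Ex F(w_t)-\eta E\,\Ex\|\nabla F(w_t)\|^2+\eta EhG^2+Ls/2 .
\]
Sum over $t$ and divide by $\eta ET$.

\smallskip\noindent\textbf{Lower bound.} We combine a linear direction with directions that absorb the noise, in the manner of \cite{drorishamir}. Define $a>0$ by $a^2=\Delta/(\eta ET+1/(2L))$. Let $\psi:\R\to\R$ have $\psi(0)=0$ and slope $-a$ up to the point $a\eta ET$. Beyond that point, its slope rises at rate $L$ to zero and stays there. Then $\inf\psi=-\Delta$.

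On $\R^{d-1}$, let $H(z)=\frac L2\|z\|^2$ when $L^2\|z\|^2\le G^2-a^2$, and continue $H$ radially with constant slope outside this ball. Give every client the loss $\psi(x)+H(z)$. This instance belongs to $\mathcal F_{\rm Lip}$.

Put $\varrho=(1-\eta L)^{2E}\in[1-2h,1-h]$, $r_1=0$ and $r_{t+1}=\varrho r_t+s$. Then $r_t\le s/h$, so $a^2+L^2r_t\le2W<G^2$. Write $w_t=(x_t,z_t)$. We claim that, in probability as $d\to\infty$,
\[
x_t\to(t-1)a\eta E\qquad\text{and}\qquad\|z_t\|^2\to r_t\qquad(t\le T).
\]
Suppose this holds for some $t<T$. With probability tending to one, the local steps stay in the linear part of $\psi$ and the quadratic part of $H$. They then add $a\eta E$ to $x_t$ and multiply $z_t$ by $\sqrt\varrho$. The squared norm of the aggregated noise tends to $s$, while its first coordinate and its inner product with $z_t$ tend to zero. The claim follows by induction.

Gradients are bounded, so $\liminf U\ge a^2+\frac{L^2}T\sum_tr_t$. Using $\varrho\ge1-2h$ and summing the geometric series,
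\[
\frac{L^2}T\sum_{t=1}^Tr_t\ge\frac{Ls}{2\eta E}\Big(1-\frac1{2hT}\Big).
\]
Also $a^2\ge\frac\Delta{\eta ET}\big(1-\frac1{2hT}\big)$. Adding the two bounds completes the proof.
\end{IEEEproof}

\begin{remark}
In high dimension, $W$ is thus the true worst-case loss to leading order when $hT\to\infty$ and $hG^2=o(W)$. The arithmetic-geometric mean argument of \cite{gu} now applies to the loss itself. Fix $\eta$, $E$ and the leakage, and put $\mu=k\sigma^2T/(qK)$. Then $W$ is proportional to $\sqrt\mu+1/\sqrt\mu$, which is smallest at $\mu=1$. The constant $k$ does not involve $E$, which is consistent with the ablation study in \cite{gu}.
\end{remark}

\section{Parameter Design}

Thm.~\ref{thm:front} gives a worst-case design without a parameter search, provided that bounds on $L$, $\Delta$ and $G$ are available.
\begin{enumerate}
\item From the leakage budget, compute $\tau=\epsilon_p^2/B$. Solve the quadratic equation $\bar Th(1+\bar Th)=2L\Delta\tau(1-h)$ for $h\in(0,1)$.
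\item Set $T=\bar T$ and $\eta=h/L$. Choose $q$ so that the sampling term $hG^2/(qK)$ is acceptable, and read off $\sigma$ from \eqref{eq:law}.
\end{enumerate}
The guaranteed loss is $2L\Delta/(1+h\bar T)$, plus the sampling term if $q<1$.

The finite-horizon correction can be substantial. With the same $k$, the noise variance prescribed by \eqref{eq:law} is $(1-h)hT/(1+hT)$ times the variance prescribed by \eqref{eq:old}. For $h=0.01$ and $T=200$, this factor is $0.66$. This figure is an evaluation of the formulas; we report no training experiments.

\section{Conclusion and Discussion}

We determined the high-dimensional Pareto front of worst-case utility loss and privacy leakage in DPFL for every limit on the number of rounds. On the class $\mathcal F$, no server optimizer or adaptive schedule improves on DP-FedSGD tuned by \eqref{eq:law}.

The exact lower bound assumes one local gradient per round, inactive clipping with $G^2\ge20L\Delta$, and a large dimension, whose size we have not optimized. Its hard instances can have large negative curvature. The formula cannot carry over unchanged to $\mathcal F_{\rm Lip}$, where noiseless gradient descent already achieves $4L\Delta/(3T+2)<2L\Delta/(T+1)$ \cite{abbas}. On that class, Thm.~\ref{thm:local} settles the leading behavior of DP-FedSGD, and the exact front over all protocols is left open.

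\begin{thebibliography}{99}
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{abadi} M.~Abadi \emph{et al.}, ``Deep learning with differential privacy,'' in \emph{ACM CCS}, 2016.
\bibitem{zhang} X.~Zhang, X.~Chen, M.~Hong, Z.~S. Wu, and J.~Yi, ``Understanding clipping for federated learning: Convergence and client-level differential privacy,'' in \emph{ICML}, 2022.
\bibitem{gu} H.~Gu, X.~Zhao, G.~Zhu, Y.~Han, Y.~Kang, L.~Fan, and Q.~Yang, ``A theoretical analysis of efficiency constrained utility-privacy bi-objective optimization in federated learning,'' arXiv:2312.16554, 2023.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
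\bibitem{drorishamir} Y.~Drori and O.~Shamir, ``The complexity of finding stationary points with stochastic gradient descent,'' in \emph{ICML}, 2020.
\bibitem{drori} Y.~Drori, ``The exact information-based complexity of smooth convex minimization,'' \emph{J. Complexity}, 2017.
\bibitem{grimmer} B.~Grimmer and Q.~Shen, ``Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization,'' arXiv:2610.42048, 2026.
\bibitem{dong} J.~Dong, A.~Roth, and W.~J. Su, ``Gaussian differential privacy,'' \emph{J. R. Stat. Soc. B}, 2022.
\bibitem{raisa} O.~R\"ais\"a, J.~J\"alk\"o, and A.~Honkela, ``Subsampling is not magic: Why large batch sizes work for differentially private stochastic optimisation,'' in \emph{ICML}, 2024.
\bibitem{kalinin} N.~P. Kalinin, ``Notes on sampled Gaussian mechanism,'' arXiv:2409.04636, 2024.
\bibitem{hong} J.~Hong, Z.~Wang, and J.~Zhou, ``Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent,'' arXiv:2101.07413, 2021.
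\bibitem{biccari} U.~Biccari and Y.~Song, ``When to spend privacy: Optimal allocation in private learning,'' arXiv:2610.39954, 2026.
\bibitem{kairouz} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu, ``Practical and private (deep) learning without sampling or shuffling,'' in \emph{ICML}, 2021.
\bibitem{menart} M.~Menart and A.~Nikolov, ``On the gradient complexity of private optimization with private oracles,'' arXiv:2511.13999, 2025.
\bibitem{murata} T.~Murata and T.~Suzuki, ``DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning,'' arXiv:2302.03884, 2023.
\bibitem{kang} Y.~Kang \emph{et al.}, ``Optimizing privacy, utility and efficiency in constrained multi-objective federated learning,'' arXiv:2305.00312, 2023.
\bibitem{nemirovski} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
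\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{anderson} T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, 1955.
\bibitem{abbas} H.~Abbaszadehpeivasti, E.~de~Klerk, and M.~Zamani, ``The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions,'' \emph{Optim. Lett.}, 2022.
\end{thebibliography}

\end{document}
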